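# Barna's theorem and the highest order of semialgebraic, affine invariant Newton variants without second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method finds a zero of any real-rooted polynomial from almost every real starting point. We determine how far its order can be raised without losing this property. We consider affine invariant iterations without memory that use $a\ge1$ values of $f$ and $b\ge1$ values of $f'$ at real points. Their rules may be arbitrary semialgebraic functions, so radicals, comparisons and safeguards of bounded length are allowed. The highest order is exactly $2\cdot3^{\min(a,b)-1}$, and a rational method attains it. In particular, with one function value the highest order is two, however many derivative values are averaged. With four evaluations it is six, and an explicit method of this order is given.

**Keywords:** Non-linear equation, Newton's method, Harmonic mean, Maximal order, Real-rooted polynomial, Barna's theorem.

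## I. Introduction

Consider a real equation $f(x)=0$ and Newton's iteration

$$x^+=x-u(x),\qquad u=f/f'. \tag{1}$$

At a simple zero it has order two. It also has a global property, due to Barna [1] (see also Wong [2]): if $f$ is a polynomial with only real zeros, the iterates converge to a zero from almost every real starting point.

Many variants raise the order without using $f''$. Weerakoon and Fernando [3], Özban [4] and Hasanov et al. [5] reached order three by averaging values of $f'$. Jayakumar and Kalyanasundaram [6] put a harmonic mean into Simpson's rule, and reported convergence from a point at which the method of [3] fails. Jarratt [7] and Brent [8] obtained orders $4$ and $2b$ from one value of $f$ and, respectively, two and $b$ values of $f'$. Kung and Traub [9] obtained order $2^{N-1}$ from $N$ evaluations, and Colbrook [10] has proved their conjecture that this is maximal. These order results are local.

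On the global side, McMullen [11] showed that no rational purely iterative algorithm is generally convergent for complex polynomials of a given degree at least four. Attracting cycles of Newton's method can be prescribed by interpolation [12]. Neither result gives an obstruction for real-rooted polynomials, on which Newton's method succeeds. Halley's cubic method, which uses $f''$, also succeeds on them [13].

In this paper we find the highest order compatible with Barna's theorem for the first-derivative methods of Definition 2.1. With $a$ values of $f$ and $b$ values of $f'$, it is

$$2\cdot3^{\min(a,b)-1}.$$

This number is the classical order obtainable from $\min(a,b)$ nodes that each carry both $f$ and $f'$ [14, 15]. We show that it can be attained together with Barna's property, and that the surplus evaluations cannot improve it, even when they are used for tests and safeguards.

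Section II contains the definitions and Section III recalls the known variants. Section IV constructs the optimal methods and Section V proves the matching barrier. Examples and a discussion follow in Sections VI and VII.

## II. Definitions

**Definition 2.1:** A *method of type* $(a,b)$ computes the next iterate $\Phi_f(x)$ from at most $a$ values of $f$ and at most $b$ values of $f'$, taken at real points called *nodes*. We require two properties.

1. Each node, the kind of evaluation made there, the decision to stop and the returned point are semialgebraic functions of $x$ and the values already obtained in this step.
2. The method is affine invariant. If $f(t)$ is replaced by $f((t-\tau)/\kappa)$ and $x$ by $\kappa x+\tau$, where $\kappa\ne0$, then the same kinds of evaluation are made, and the nodes and returned point are moved by $t\mapsto\kappa t+\tau$.

Every program of bounded length built from arithmetic, radicals and comparisons has the first property. Where a formula is meaningless, any convention with these two properties may be used, such as returning $x$.

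**Definition 2.2:** A method has *order at least* $p$ if $\Phi_f(x)-\alpha=O(|x-\alpha|^p)$ as $x\to\alpha$, at every simple zero $\alpha$ of every smooth $f$.

**Definition 2.3:** A method has *Barna's property* if, for every nonconstant real polynomial with only real zeros, its iterates converge to a zero from Lebesgue almost every $x\in\mathbb R$.

## III. Known Variants of Newton's Method

Put $y=x-u(x)$. Let $d_0,d_1,d_2$ be the values of $f'$ at $x$, $(x+y)/2$ and $y$, and let $H=2d_0d_2/(d_0+d_2)$. The cubic methods discussed in [6] have the form $x^+=x-f(x)/M$, with the following denominators.

| Method | $M$ | Type |
|---|---|---|
| Arithmetic mean (AN) | $(d_0+d_2)/2$ | $(1,2)$ |
| Harmonic mean (HN) | $H$ | $(1,2)$ |
| Midpoint (MN) | $d_1$ | $(1,2)$ |
| Trapezoidal (TN) | $(d_0+2d_1+d_2)/4$ | $(1,3)$ |
| Simpson (SN) | $(d_0+4d_1+d_2)/6$ | $(1,3)$ |
| Harmonic-Simpson (HSN) | $(H+2d_1)/3$ | $(1,3)$ |

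All satisfy Definition 2.1. So do their analogues with geometric, contraharmonic or nested means.

## IV. Modified Newton's Method and its analysis of convergence

Fix $k\ge1$ and put $P=2\cdot3^{k-1}$. One step of the new method consists of $k$ slightly relaxed Newton steps:

$$z_1=x,\qquad z_{j+1}=z_j-\lambda_ju_j\quad(1\le j\le k),\qquad\Phi_f(x)=z_{k+1}. \tag{2}$$

Here $f_j=f(z_j)$, $g_j=f'(z_j)$ and $u_j=f_j/g_j$. If a node is a zero of $f$, it is returned. We take $\lambda_1=1$. For $j\ge2$, the factor $\lambda_j$ will be a rational function of

$$r_i=f_{i+1}/f_i,\qquad\sigma_i=1-g_{i+1}/g_i\qquad(i<j).$$

Suppose $\lambda_1,\dots,\lambda_{j-1}$ have been chosen. Let $H_j$ be the inverse Hermite interpolant of degree at most $2j-1$, with $H_j(f_i)=z_i$ and $H_j'(f_i)=1/g_i$ for $i\le j$. Define $\theta_j$ by $H_j(0)=z_j-(1+\theta_j)u_j$. If $\ell_i$ are the Lagrange polynomials for $f_1,\dots,f_j$, Hermite's formula gives

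$$1+\theta_j=\sum_{i\le j}\ell_i(0)^2\,\frac{u_i}{u_j}\left[1-\bigl(1+2f_i\ell_i'(f_i)\bigr)\frac{z_i-z_j}{u_i}\right].$$

The quantities $\ell_i(0)$, $f_i\ell_i'(f_i)$ and $(z_i-z_j)/u_i=\sum_{l=i}^{j-1}\lambda_lu_l/u_i$ are analytic in $(r,\sigma)$ at the origin. For $i<j$, the function $\ell_i(0)$ is divisible by $f_j/f_i$, while $u_i/u_j=(f_i/f_j)(g_j/g_i)$. The term $i=j$ equals $1$ when $r=0$. Thus $\theta_j$ is analytic at the origin and vanishes when $r=0$.

Let $\Theta_j$ be its Taylor polynomial of degree $P$, and set

$$\lambda_j=1+\frac{\Theta_j(r,\sigma)}{1+\left(|r|^2/\rho^2+|\sigma|^2\right)^P}, \tag{3}$$

with Euclidean norms. Every monomial of $\Theta_j$ contains some $r_i$. The substitution $r=\rho\tilde r$ therefore shows that $\lambda_j-1$, $r_i\partial_{r_i}\lambda_j$ and $(1-\sigma_i)\partial_{\sigma_i}\lambda_j$ are $O(\rho)$, uniformly for all real $r,\sigma$. Fix $\rho=\rho_j>0$ so small that, everywhere,

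$$|\lambda_j-1|\le\frac1{30},\qquad\sum_{i<j}\Bigl(2|r_i\partial_{r_i}\lambda_j|+4|(1-\sigma_i)\partial_{\sigma_i}\lambda_j|\Bigr)\le\frac1{10}. \tag{4}$$

This defines a rational method of type $(k,k)$.

**Theorem 4.1:** The method (2)–(3) has order at least $2\cdot3^{k-1}$. Every method (2) whose factors are rational functions satisfying (4) has Barna's property.

**Proof.** *Step 1: the order.* Put $e_j=z_j-\alpha$ and $e=|e_1|$. Inductively, $\lambda_j=1+O(e)$, $e_{j+1}=O(e|e_j|)$ and $r_j,\sigma_j=O(e)$. Hence $\lambda_j=1+\theta_j+O(e^{P+1})$. The interpolation remainder for $f^{-1}$ gives $H_j(0)-\alpha=O(e_1^2\cdots e_j^2)$. By induction,

$$e_{j+1}=O(e_1^2\cdots e_j^2+e^{P+1})=O\bigl(e^{2\cdot3^{j-1}}\bigr).$$

*Step 2: one relaxed Newton step.* Let $f$ have the real zeros $\alpha_i$, repeated according to multiplicity, and put

$$q=u'=u^2\sum_i(z-\alpha_i)^{-2}.$$

Suppose that $f(z)f'(z)\ne0$, that $|\lambda-1|\le1/30$, and that $z^+=z-\lambda u$ is not a zero. A superscript $+$ denotes evaluation at $z^+$. Put

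$$s_i=\frac{\lambda u}{z-\alpha_i},\qquad c_i=\frac{s_i}{1-s_i}=\frac{\lambda u}{z^+-\alpha_i}.$$

Then

$$\sum s_i=\lambda,\qquad\sum s_i^2=\lambda^2q,\qquad q^+=\frac{\sum c_i^2}{(\sum c_i)^2},\qquad\frac{f^+}f=\prod(1-s_i).$$

First suppose that all $s_i<1$. Put $A_i=s_i^2/(1-s_i)\ge0$ and $A=\sum A_i$. Then $\sum c_i=\lambda+A>0$ and $c_i^2=A_i(1+s_i+A_i)\le A_i(2+A)$. Therefore

$$q^+\le\frac{A(2+A)}{(\lambda+A)^2}\le\max(1,1/\lambda)<\frac43. \tag{5}$$

Next suppose that $q\le4/3$ and $s_1=1+\eta>1$. Since $\sum s_i^2<1.44$, we have $\eta<0.2$ and $\sum_{i>1}s_i^2\le0.44-2\eta$. In particular $|s_i|<2/3$ for $i>1$, so

$$\sum_{i>1}c_i\le\tfrac1{30}-\eta+3(0.44-2\eta)\le1.4-7\eta,\qquad\sum_{i>1}c_i^2\le9(0.44-2\eta).$$

Now $c_1<-1/\eta$, $\eta(1.4-7\eta)\le0.07$ and $9\eta^2(0.44-2\eta)<0.03$. Hence $\sum c_i\ne0$ and $q^+\le1.03/0.93^2<4/3$.

The condition $q\le4/3$ is thus preserved. It also implies $s_i<1.2$, so that $|1-s_i|\le\exp(-s_i)$ and $|f^+|\le\exp(-\lambda)|f|$. Once a node has $q\le4/3$, the values of $f$ at the later nodes tend to zero, and so do the increments. The iteration then converges to a zero.

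Finally, suppose that $4/3<q^+<\infty$. By (5), some $s_i$ lies in $(1,\lambda\sqrt q\,]$. For this $i$ we have $|c_i|\ge\lambda\sqrt q/(\lambda\sqrt q-1)$, which gives

$$\frac{|u|\sqrt{q^+}}{|u^+|}\ge\frac1{\lambda-q^{-1/2}}. \tag{6}$$

*Step 3: expansion.* Number the nodes of all steps consecutively as $z_1,z_2,\dots$. Let $E$ be the set of starting points for which every node satisfies $ff'\ne0$ and $q>4/3$. A dot denotes differentiation with respect to the starting point. On $E$ put

$$\mu_j=|\dot u_j/u_j|=q_j|\dot z_j/u_j|.$$

We claim that $\mu_{j+1}\ge1.03\mu_j$. Assume this for the earlier indices. For $i\le j$, the logarithmic derivatives of $f_i$ and $u_i$ then have modulus at most $\mu_j$. Those of $r_i$ and $1-\sigma_i=r_iu_i/u_{i+1}$, for $i<j$, have modulus at most $2\mu_j$ and $4\mu_j$. By (4), $|\dot\lambda_j|\le\mu_j/10$.

Put $\omega=q_j^{-1/2}<\sqrt3/2$. From $\dot z_{j+1}=(1-\lambda_jq_j)\dot z_j-u_j\dot\lambda_j$ and (6),

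$$\frac{\mu_{j+1}}{\mu_j}\ge\sqrt{q_{j+1}}\;\frac{\lambda_j-\omega^2-1/10}{\lambda_j-\omega}\ge\frac2{\sqrt3}\left(1-\frac1{10\lambda_j}\right)>1.03.$$

The middle inequality uses $1-\omega\ge1/(10\lambda_j)$. This proves the claim.

*Step 4: the exceptional set.* Outside the convex hull of the zeros we have $q\le1$. Hence the nodes of orbits in $E$ lie in this hull, and $u$ is bounded on them. At a zero, $q$ is the reciprocal of the multiplicity. These nodes therefore lie in a compact set on which $ff'\ne0$. It follows that $\Phi_f$ is analytic near the compact forward invariant set $\overline E$, and that $|(\Phi_f^N)'|\ge C\,1.03^{Nk}$ there, with $C>0$.

Such a set is null, by the following standard argument [16]. Some iterate $\Psi$ has $|\Psi'|\ge2$ near $\overline E$. For $x\in\overline E$, intervals of a fixed small radius about $\Psi^N(x)$ pull back, with bounded distortion, to intervals shrinking to $x$. If $x$ were a density point of $\overline E$, the relative measure of $\overline E$ in the former intervals would tend to one. By compactness $\overline E$ would contain an interval. Its images would have unbounded length, which is impossible.

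Outside $E$, the iteration can fail only if some node is a pole of $u$. Each node is a rational function of $x$. It is not identically equal to such a pole, because starting points outside the hull never meet one. These failures therefore form a countable set. ∎

## V. The Order Barrier

**Theorem 5.1:** Let $a,b\ge1$ and $k=\min(a,b)$. A method of type $(a,b)$ with Barna's property has order at most $2\cdot3^{k-1}$. This holds even if the order is required only for almost all real-rooted polynomials of each sufficiently large degree.

Throughout this section, suppose that a method with Barna's property has order $p>2\cdot3^{k-1}$, and put $n=a+b+2$.

Its order forces the method to rely on a point where only one of $f,f'$ is evaluated. We shall use the unseen value to make $\Phi_f'$ vanish. The main difficulty is to place such a step on a periodic orbit, because the method may test the point it returns and may even look several steps ahead.

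### Records and active points

The *points* of a step are $x$, the nodes and the returned point. List them without repetition, in order of appearance, as $z_1=x,\dots,z_m$, where $m\le n$. The *record* of the step is the list of pairs $(f_i,g_i)=(f(z_i),f'(z_i))$, including the values that are not evaluated.

Each *offset* $Z_i=z_i-x$ is a semialgebraic function of the preceding pairs. We can therefore carry out a step by giving an arbitrary pair to each point when it appears. Hermite interpolation then supplies a function with that record. Write $D$ for the offset of the returned point.

Apart from a set of dimension less than $2m$, the records with $m$ points split into finitely many connected open semialgebraic *cells* [17]. On each cell the offsets are analytic, and the sequence of evaluations and the index of the returned point are fixed. If the record of $(f,x)$ lies in a cell, solving $z_i=x+Z_i$ successively shows that the same formulas hold for nearby $(f,x)$.

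A function *depends* on a variable if its partial derivative is not identically zero on the cell. Dividing all $g_i$ by $\kappa$ multiplies the offsets by $\kappa$. Hence **a nonzero offset is never constant on a cell**.

By downward recursion, call a variable *active* if $D$ or the offset of an active point depends on it. Call a point active if one of its two variables is active. Active variables are evaluated ones. If $D\not\equiv0$, the first active point has constant offset, so it is $x$.

Fix a countable real closed field $\mathbb F\subset\mathbb R$ over which the rules and cells are defined. A list of numbers is *generic* if it is algebraically independent over $\mathbb F$. A generic list is interior to every semialgebraic set over $\mathbb F$ that contains it. A semialgebraic function over $\mathbb F$ is analytic near such a list, and vanishes there only if it vanishes nearby. We also use the following observation, over $\mathbb F$ and its countable extensions.

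**(G)** Let $Q$ have degree $d$ and generic coefficients. Choose $r\le d/3$ distinct points successively, by semialgebraic rules, from the values of $Q,Q'$ at the preceding points. Then the $3r$ values of $Q,Q',Q''$ at these points are generic.

Indeed, the points are algebraic over these values. The polynomial $Q$ is recovered from the points, the values and the $d+1-3r$ coefficients of its quotient by $\prod(t-z_i)^3$. Counting transcendence degrees proves (G).

### Making the derivative vanish

Put $h_i=f''(z_i)$. Differentiation with respect to $x$ gives

$$\dot z_l=1+\sum_{i<l}T_{li}\dot z_i,\qquad T_{li}=g_i\frac{\partial Z_l}{\partial f_i}+h_i\frac{\partial Z_l}{\partial g_i}. \tag{7}$$

We regard the $f_i,g_i,h_i$ as independent variables.

**Lemma 5.2:** (i) For any analytic offsets, each depending only on the preceding pairs, no $\dot z_l$ in (7) is identically zero.

(ii) Suppose that, on a cell, $z_*$ is active and only $f^{(\nu)}(z_*)$ is evaluated there, where $\nu\in\{0,1\}$. Then

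$$\Phi_f'(x)=A\,f^{(\nu+1)}(z_*)+B.$$

Here $A\not\equiv0$ and $B$ are polynomials in the $h_i$ with $i\ne *$. Their coefficients are analytic and do not depend on the unevaluated value at $z_*$.

**Proof.** (i) Use induction on $l$. If $Z_l$ is constant, then $\dot z_l=1$. Otherwise let $i$ be the last index on whose pair $Z_l$ depends. If $Z_l$ depends on $g_i$, the coefficient of $h_i$ in $\dot z_l$ is $\dot z_i\,\partial Z_l/\partial g_i\not\equiv0$. If it does not, $\dot z_l$ is affine in $g_i$ with coefficient $\dot z_i\,\partial Z_l/\partial f_i\not\equiv0$.

(ii) Retain only the active points and the returned point $z_j$. Put $(y_i,w_i)=(g_i,h_i)$ if $g_i$ is active, and $(y_i,w_i)=(f_i,g_i)$ otherwise. The $w_i$ are indeterminates over the field $\mathbb K$ of meromorphic functions of the active variables, taken on a small box in the cell.

Define $\Lambda_j=1$ and $\Lambda_i=\sum_{l>i}\Lambda_lT_{li}$. Then $\Lambda_i$ is a polynomial over $\mathbb K$ in the $w_l$ with $l\ge i$. It is affine in $w_i$, with coefficient

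$$C_i=\sum_{l>i}\Lambda_l\,\partial Z_l/\partial y_i.$$

If $C_l\ne0$ for all active $l>i$, then the $\Lambda_l$ with $l>i$ are linearly independent over $\mathbb K$. Since $y_i$ is active, it follows that $C_i\ne0$. By downward induction, all $C_i$ are nonzero.

Expand (7) as a sum over increasing sequences of indices. The sequences through $*$ contribute $\dot z_*\Lambda_*$ to $\dot z_j$, and the others do not involve $w_*$. Thus $A=\dot z_*C_*\not\equiv0$. ∎

**Lemma 5.3:** Let $t_1,\dots,t_N,t_*$ be distinct real numbers, with $N\ge1$. Prescribe real numbers $f_i\ne0$, $g_i$ and $y\ne0$, an index $\nu\in\{0,1\}$, and real polynomials $A\ne0$ and $B$ in $N$ variables. There is a real-rooted polynomial $f$ such that

$$f(t_i)=f_i,\quad f'(t_i)=g_i,\quad f^{(\nu)}(t_*)=y,\quad A(h)f^{(\nu+1)}(t_*)+B(h)=0,$$

where $h=(f''(t_i))_{i\le N}$.

**Proof.** Take $t_*=0$. Choose $F$ of degree at most $2N+2$ with the prescribed pairs at the $t_i$ and with $F(t)=yt^\nu+O(t^3)$. Fix an even integer $K\ge\max(2,3\deg B)$.

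Choose $G$ of degree at least $N$, with only simple real zeros, such that $yG(0)<0$ and $f_i\gamma_i<0$, where

$$\gamma_i=t_i^{\nu+2}G(t_i)\prod_{l\ne i}(t_i-t_l)^{K+2}.$$

This only prescribes the signs of $G$ at finitely many points. A small perturbation of $G$ varies the $\gamma_i$ independently. We may therefore assume that the highest homogeneous part of $A$ does not vanish at $\gamma$.

For small $\delta>0$ and $\vartheta\in[-1,1]$, put

$$f(t)=F(t)+\delta^{-K-3}\,t^{\nu+1}(t+\vartheta\delta)\,G(t)\prod_{i=1}^N\Bigl[(t-t_i)^2\prod_{l=1}^K(t-t_i-l\delta)\Bigr].$$

The first three conditions hold. For small $\delta$, uniformly in $\vartheta$, we find the following zeros.

- At $t_i+s\delta$, for $s=-\frac12,\frac12,\dots,K+\frac12$, the sign of $f$ is that of $\gamma_i\prod_l(s-l)$. At $t_i$ it is opposite to that of $\gamma_i$. This gives $K+2$ zeros near $t_i$.
- The polynomial $f/t^\nu$ equals $y$ at $0$ and has the opposite sign at $\pm2\delta$. This gives $\nu+2$ zeros of $f$ near $0$.
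- There is a sign change near each zero of $G$.

The total is $\deg f$, so $f$ is real-rooted.

Moreover, for some constant $C\ne0$,

$$h_i=\delta^{-3}\bigl(2K!\,\gamma_i+o(1)\bigr),\qquad f^{(\nu+1)}(0)=\vartheta\,\delta^{-K-2}(C+o(1)).$$

Thus $A(h)$ has a fixed sign and is bounded away from zero, while $B(h)=O(\delta^{-K})$. The expression in the last condition has opposite signs at $\vartheta=\pm1$, so it vanishes for some $\vartheta$. ∎

In particular, every record with all $f_i\ne0$ occurs for a real-rooted polynomial. If $D$ vanished on a cell, such a polynomial would give an interval of fixed points, contrary to Barna's property. Hence $D\ne0$ at every generic record.

### High order requires many active points

Call a step *rich* if its record lies in a cell with at least $k+1$ active points. The perturbation in the next proof is the standard one from the theory of maximal order [9, 15].

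**Lemma 5.4:** Let $f_c(t)=c_1t+\dots+c_dt^d$, where $d\ge3n$ and $c$ is generic. If $\Phi_{f_c}(e)=O(|e|^p)$, then the step from $e$ is rich for all small $e\ne0$.

**Proof.** We treat $e>0$; the other sign is the same. If $(e,c')$ is generic, then $f_{c'}(e+\cdot)$ has generic coefficients, because $e$ and $c'$ are algebraic over them. By (G), its record lies in a cell.

The pairs $(e,c')$ whose records lie in no cell are therefore contained in the zero set of a nonzero polynomial over $\mathbb F$. Near $(0,c)$, this polynomial is a power of $e$ times a nonvanishing factor. So one cell serves for all small $e>0$ and all $c'$ near $c$.

We use Puiseux's theorem with parameters [18] in the following form. For small $e>0$ and $c'$ near a generic $c$, a semialgebraic function over $\mathbb F$ is either zero or of the form $e^\beta U(e^{1/N},c')$. Here $\beta$ is rational, $N$ is a positive integer, and $U$ is analytic and nonzero at $(0,c)$.

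Let $Y_1=e,\dots,Y_r$ be the active points and $Y_{r+1}$ the returned point, as functions of $(e,c')$. Let $\beta_i$ be their exponents, with $\beta_i=\infty$ for the zero function. We show inductively that

$$\beta_{i+1}\le2S_i,\qquad S_i=\sum_{l\le i}\max(\beta_l,0). \tag{8}$$

Since $S_i\ge1$, we may assume $\beta_{i+1}>1$. The polynomial

$$W(t)=\prod_{l\le i}\left(\frac{t-Y_l}{1+|Y_l|}\right)^2$$

has bounded coefficients, and $W(0)\asymp e^{2S_i}$. For fixed $e$ and small $\varepsilon$, adding $\varepsilon W$ to $f_c$ preserves the first $i$ active points and their pairs. It therefore preserves the point $Y_{i+1}$.

Write $f_c+\varepsilon W=f_{c(\varepsilon)}(\cdot-\alpha(\varepsilon))$ with $\alpha(0)=0$. By translation invariance, $\alpha(\varepsilon)+Y_{i+1}(e-\alpha(\varepsilon),c(\varepsilon))$ is constant. Differentiation at $\varepsilon=0$ gives

$$\frac{W(0)}{c_1}\,(1-\partial_eY_{i+1})=\nabla_cY_{i+1}\cdot\frac{dc}{d\varepsilon}.$$

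Here $\partial_eY_{i+1}\to0$ and $dc/d\varepsilon=O(1)$. Thus $Y_{i+1}\not\equiv0$ and $W(0)=O(e^{\beta_{i+1}})$, which proves (8).

Now $S_1=1$ and $S_{i+1}\le3S_i$. Hence $p\le\beta_{r+1}\le2\cdot3^{r-1}$, and so $r>k$. ∎

### Returning to a rich step

A *run* is a finite sequence of successive steps in which each point receives a pair at its first appearance and keeps it afterwards. The run is *generic* if the list of all numbers so given is generic. Near a generic list, the positions are analytic and the coincidences between points do not change.

**Lemma 5.5:** In a generic run, different steps have disjoint sets of active points. Steps more than $n$ apart have no common point.

**Proof.** Number the points of the run by first appearance. The position of a point depends only on pairs with smaller numbers. Let $x_s$ be the start of step $s$. Let $N_s$ be the largest number of a point on whose pair $x_s$ depends, with $N_0=0$.

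Every point of step $s$ has number greater than $N_s$. This is clear for $x_s$. A later point of the step is $x_s+Z$, where $Z$ is a nonconstant function of the preceding pairs of the step. By induction, $x_s$ depends on none of these pairs. So $x_s+Z$ depends on every pair on which $Z$ depends, and has a larger number than each of them.

The same argument shows that the active points of step $s$ have numbers in $(N_s,N_{s+1}]$. This proves the first assertion.

If a point has offset $Z$ in step $s$ and offset $Z'$ in step $s'>s$, then

$$Z=D_s+\dots+D_{s'-1}+Z'.$$

The terms on the right depend on disjoint sets of pairs, and each $D$ is nonconstant. The left side depends on at most $n$ pairs. Hence $s'-s\le n$. ∎

A *window* is the sequence of records of a generic run of $2n+1$ steps. A *chain* is a sequence of records in which any $2n+1$ consecutive terms form a window. Write $w\to w'$ if some chain begins with $w$ and ends with $w'$. This relation is reflexive and transitive.

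A bar denotes the reflection $(f_i,g_i)\mapsto(f_i,-g_i)$. It carries chains to chains and reverses all offsets.

If a window is extended to a generic run by $3n+1$ further steps, at most $R=n(3n+1)$ new points appear. By Lemma 5.5, the last window contains only new points.

**Lemma 5.6:** There is a window $w$ such that $w\to\bar w$, and such that $w\to w'$ always implies $w'\to w$.

**Proof.** A window contains at most $R'=2n(2n+1)$ different numbers. Fix $R'+1$ lists of $R$ pairs that are jointly generic. For any window, a count of transcendence degrees shows that one of these lists is independent over the field generated by $\mathbb F$ and that window. Use this list to extend the window by $3n+1$ steps.

It follows that every window leads into the finite set $\mathcal S$ of windows made from the fixed lists. Choose $w\in\mathcal S$ with the fewest successors in $\mathcal S$. If $w\to w'$, then $w'\to w''$ for some $w''\in\mathcal S$. By minimality, $w''$ and $w$ have the same successors in $\mathcal S$, so $w''\to w$. Thus $w$ has the second property, and by reflection so does $\bar w$.

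It remains to find a common successor of $w$ and $\bar w$. We use Ramsey's theorem to make the branching depend only on order, a device familiar from decision tree lower bounds [19].

Take pairs $X_1,X_2,\dots$ that are algebraically independent over $\mathbb F(w)=\mathbb F(\bar w)$. Consider three tasks: extending $w$ by $3n+1$ steps, doing the same for $\bar w$, and making a run of $2n+1$ steps from scratch. For distinct indices $i_1,\dots,i_r$, with $r\le R$, give $X_{i_1},\dots,X_{i_r}$ to the successive new points. Note down:

- whether the task is complete;
- which new points belong to which steps;
- the left-to-right order of the new points, including the next one awaiting a pair, if there is one.

There are finitely many possible notes. By Ramsey's theorem we may pass to an infinite subsequence of the $X_i$, renumbered from $1$, on which the notes for each task depend only on the order type of $(i_1,\dots,i_r)$.

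Call a tuple *monotone* if its indices are ordered like the points that receive them. The order type of a monotone tuple determines the place of the next point among the previous ones. By induction, the monotone tuples that exactly complete a given task form a single order type.

Complete the first two tasks with monotone tuples. Each last window contains only new points, so it is a monotone completion of the third task. The two last windows therefore use the same number $r_0$ of indices, in the same order type.

Only order types matter. We may thus choose both tuples so that their last windows use precisely the indices $R,2R,\dots,r_0R$, placing the other indices in the gaps. The two last windows are then equal. ∎

**Lemma 5.7:** Every window begins a chain that contains any prescribed number of consecutive rich steps.

**Proof.** Let $w$ be the window. Choose a real-rooted polynomial $Q$ of large degree $d\ge3R$, with simple zeros and coefficients independent over $\mathbb F(w)$, on which the method has order $p$. Call a real number *free* if it is transcendental over $\mathbb F(w,Q)$. All but countably many numbers are free.

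Start $w$ at a free point $\tau$. Extend it by $3n+1$ steps, giving each new point $z$ the pair $(Q(z),Q'(z))$. By (G) over $\mathbb F(w,\tau)$, this run is generic. Its last window contains only new points, so it is the beginning of the true iteration for $Q$ from some point $\xi(\tau)$.

Apply Lemma 5.2(i) to the new points, treating the pairs of $w$ as constants. Together with (G), it gives $\xi'(\tau)\ne0$. Since $\xi$ is semialgebraic over $\mathbb F(w,Q)$, the point $\xi(\tau)$ is free.

The same argument without an initial window shows that the first $2n+1$ steps for $Q$ from a free point form a window, and that $\Phi_Q$ maps free points to free points. The whole orbit of $\xi(\tau)$ therefore continues the chain.

As $\xi$ is a local diffeomorphism, Barna's property lets us choose a free $\tau$ for which this orbit converges to a zero $\alpha$. The orbit never equals $\alpha$, which is not free. The $d$ nonconstant coefficients of $Q(\alpha+\cdot)$ are generic, because together with $\alpha$ they determine $Q$. By Lemma 5.4, all sufficiently late steps are rich. ∎

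### Proof of Theorem 5.1

Put $J=2n(k+1)+1$. By Lemmas 5.6 and 5.7, there is a chain $v^0,\dots,v^{L+2n}$ from $w$ to $\bar w$ with $J$ consecutive rich steps among its first $L$. Extend it by $v^{s+L}=\bar v^s$. This gives a chain of period $2L$, with $L>4n$ and

$$\sum_{s\bmod 2L}D(v^s)=0. \tag{9}$$

*Removing accidental coincidences.* Identify two occurrences of points if they coincide within a window. By Lemma 5.5, their steps are then at most $n$ apart. Since a window has $2n+1$ steps, this relation is transitive.

Each class, taken modulo the period, carries one pair. Regard these pairs as independent variables near their present values. Small changes preserve the cells and the coincidences within every window. The functions $D_s$ are nonconstant and depend on pairwise disjoint sets of classes.

For two different classes, choose occurrences in steps $s\le s'\le s+L$. The difference of their positions is

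$$\Delta=D_s+\dots+D_{s'-1}+Z'-Z.$$

If $s'-s\le2n$, then $\Delta\ne0$ by the definition of the classes. If $s'-s>2n$, then $\Delta\not\equiv0$, because $Z$ and $Z'$ together involve at most $2n$ classes.

There is a step at cyclic distance more than $n$ from all of $s,\dots,s'$. Its $D$ has a nonzero partial derivative in some variable, and neither $\Delta$ nor any other $D$ depends on that variable. Equation (9) can be solved locally for this variable. Thus (9) defines an analytic hypersurface on which $\Delta$ does not vanish identically.

There are finitely many $\Delta$. A small perturbation along (9) therefore places different classes at different points. We obtain a consistent assignment of pairs to finitely many real points, under which the method has a cycle of period $2L$.

The original records were generic. So we can also keep all assigned numbers nonzero, and keep each polynomial $A$ of Lemma 5.2(ii) nonzero at its record.

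*Finding an unseen value.* The middle $J-2n$ of the $J$ rich steps have at least

$$(k+1)(J-2n)>kJ$$

different active points. All occurrences of these points lie within the $J$ steps. Those steps can evaluate both $f$ and $f'$ at no more than $kJ$ points. Hence there is a point $z_*$, active in some step $s$, at which only one of the two values is evaluated anywhere in the cycle.

*Making the cycle attract.* Apply Lemma 5.3 to $z_*$ and all the other points of the cycle, taking $A$ and $B$ from Lemma 5.2(ii) for step $s$. The resulting real-rooted polynomial $f$ agrees with every evaluated value.

The one altered value is never seen by the method. So $\Phi_f$ has the same cycle, and near each of its points it is given by the same analytic formulas. Moreover $\Phi_f'(x_s)=0$. The cycle therefore attracts an interval of starting points, and their iterates do not converge. This contradicts Barna's property. ∎

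## VI. Examples

**Example 6.1:** By Theorem 5.1, none of the methods of Section III has Barna's property. For five of them the failure is already visible on $f(x)=x^3-3x$.

Put $x=1+h$. As $h\to0$, we have $f(x)\to-2$, $d_0\sim6h$, $d_1\sim1/(12h^2)$, $d_2\sim1/(3h^2)$ and $H=O(h)$. Hence

$$h^+=h+Ch^2+O(h^3),$$

with $C=12,24,16,18,36$ for AN, MN, TN, SN and HSN respectively. Every starting point slightly below $1$ converges to $1$, which is not a zero.

**Example 6.2:** The following method uses four evaluations, as HSN does:

$$y=x-\frac{f(x)}{f'(x)},\qquad r=\frac{f(y)}{f(x)},\qquad t=\frac{f'(y)}{f'(x)},\qquad\sigma=1-t,$$

$$x^+=y-\left(1+\frac{r(2\sigma-3r)}{t^2+10^5(r^2+\sigma^2)}\right)\frac{f(y)}{f'(y)}. \tag{10}$$

It has order six and Barna's property.

For the order, put $e=x-\alpha$ and write

$$\varphi(s)=\frac{f(x-su(x))}{f(x)}=1-s+A s^2+Bs^3+O(e^3),$$

where $A=O(e)$ and $B=O(e^2)$. Then $r=\varphi(1)$, $t=-\varphi'(1)$ and $\varphi''(1)/2=2\sigma-3r+O(e^3)$. The zero of $\varphi$ near $1$ is

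$$1+\frac rt+\frac{(2\sigma-3r)r^2}{t^3}+O(e^5).$$

Since $r,\sigma=O(e)$, formula (10) gives $x^+-\alpha=O(e^6)$.

For Barna's property, put $K=10^5$ and let $\lambda$ be the factor in parentheses in (10). Its denominator is at least $K(r^2+\sigma^2)$, and also at least $2\sqrt K\,|t|\sqrt{r^2+\sigma^2}$. Differentiation gives

$$|\lambda-1|\le\frac4K,\qquad|r\partial_r\lambda|\le\frac{15}K,\qquad|t\partial_\sigma\lambda|\le\frac5{\sqrt K}+\frac8K.$$

Thus (4) holds, and Theorem 4.1 applies.

Table 1 compares known local orders with the exact values given by Theorems 4.1 and 5.1.

**Table 1**

| Type $(a,b)$ | An attainable local order | Highest order with Barna's property |
|---|---|---|
| $(1,1)$ | $2$ | $2$ |
| $(1,2)$ | $4$ [7] | $2$ |
| $(1,b)$ | $2b$ [8] | $2$ |
| $(a,1)$ | $2^a$ [9] | $2$ |
| $(2,2)$ | $6$ [14] | $6$ |
| $(3,3)$ | $18$ [14] | $18$ |

## VII. Discussion

Within Definition 2.1, no choice of means, quadrature nodes or safeguards can give a method with one function value both an order above two and Barna's property. If $N\ge2$ evaluations may be divided freely between $f$ and $f'$, the highest order with this property is $2\cdot3^{\lfloor N/2\rfloor-1}$. The supremum of the efficiency index $p^{1/N}$ is therefore $\sqrt3$, compared with $\sqrt2$ for Newton's method and $2$ without the global requirement.

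The barrier concerns one method serving polynomials of all degrees. It does not cover memory, higher derivatives, non-real nodes, unbounded inner loops, or rules that are not semialgebraic and affine invariant. The constants in (3) and (10) were chosen for the proof and have not been tuned for practical speed.
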